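# How far can a stimulus reshape the receptive field? A mathematical study of a rectified inner retinal network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bipolar–amacrine–ganglion model of Kartsaki, Hilgen, Sernagor and Cessac without discarding the rectification of bipolar synapses. The network is fixed and only the visual stimulus is chosen. Let $n$ be the rank of the connectivity. Let $\Lambda_k$ be the fastest growth rate of $k$-dimensional volumes when bipolar synapses are switched on and off.

We first consider connected reciprocal networks with one time constant per layer. We assume that the two time constants are within a factor 6, or that the coupling exceeds an explicit line. We prove two exact criteria.

1. A background stimulus can make the ganglion response to a flashed image approximate every continuous function of $n$ image components that vanishes at zero, if and only if $\Lambda_1>0$.
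2. Periodic stimuli can make the network approximate every diffeomorphism of $\mathbb R^k$ that fixes the origin, with its derivative, if and only if $\Lambda_k>0$ and $k\le n$.

The ceiling $n$ comes from a symplectic structure, which heterogeneity can destroy. For invertible reciprocal connectivity and strong coupling, unequal amacrine time constants raise it to $2n-1$. The stimuli are designed for the network, and we do not bound their duration or amplitude.

## 1 Introduction

Retinal ganglion cells (RGCs) are driven by bipolar cells (BCs), which form a feedback loop with inhibitory amacrine cells (ACs). Kartsaki et al. (2024) computed the receptive field (RF) of an RGC in a model of this circuit, assuming that no synapse is ever rectified. Their results are organised by a map in two parameters, a ratio $r$ of time constants and a ratio $s$ of synaptic weights. The "skeleton" of this map consists of the lines on which eigenvalues turn complex.

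They left the effects of rectification and of heterogeneity open. Cessac (2022) had shown that rectification makes the RF depend on the stimulus. He asked how the circuit constrains the RF, and how far this notion survives the nonlinearity.

We show that, beyond a threshold, the circuit allows essentially any dependence of the response on a flashed image. We also determine exactly how many dimensions of arbitrary dynamics a stimulus can impose. Both criteria are proved for networks that we call *steerable*. These include the networks of Kartsaki et al. when $s$ is at least 13 times the lowest skeleton line, and reciprocal networks of full rank with arbitrary time constants at strong coupling. In a homogeneous network every frozen pattern of rectification is stable, so the effect cannot be read from the spectrum.

Several lines of earlier work are close to ours.

- Contraction theory gives conditions under which a network forgets its initial state (Monmarché, 2023; Gokhale et al., 2026). It does not describe what inputs can do when forgetting fails.
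- Universal approximation by biases alone is known for random networks of sufficiently large width (Williams et al., 2024).
- In fixed dimension, diffeomorphisms can be produced with state-dependent controls (Agrachev and Caponigro, 2009), or from a rectifier and *all* affine vector fields (Duan and Cai, 2023). There are analogous results for Hamiltonian and volume-preserving systems (Turaev, 2003; Kazandjian et al., 2025; Agrachev and Kazandjian, 2026).

Here the weights and the size are fixed, the input is additive, and phase volume contracts at a rate that no input can change. Contraction of $k$-volumes is a classical obstruction to $k$-dimensional dynamics (Douady and Oesterlé, 1980; Turaev, 1996). We prove that in a steerable network it is the only obstruction, apart from the symplectic one. We know of no earlier exact criterion of this kind for a fixed dissipative network.

Section 2 presents the model and Section 3 the results. The proofs are in the Supplementary section.

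## 2 Methods

### 2.1 The retina model

#### 2.1.1 Structure and voltage dynamics

The voltages of the BCs, the ACs and one RGC obey

$$
\begin{aligned}
\dot V_B&=-aV_B-W^-[V_A]_+ +aV^{\rm drive}+\dot V^{\rm drive},\\
\dot V_A&=-bV_A+W^+[V_B-\theta_B]_+ +\zeta_A,\\
\dot V_G&=-V_G/\tau_G+\alpha\cdot[V_B-\theta_B]_+-\beta\cdot[V_A]_+ +\zeta_G .
\end{aligned}\tag{1}
$$

Here $a=\operatorname{diag}(1/\tau_{B_i})$ and $b=\operatorname{diag}(1/\tau_{A_j})$. The entries of $W^\pm,\alpha,\beta,\zeta_A$ are nonnegative. As in Kartsaki et al., the AC threshold is zero.

The set $\{V_A\ge0\}$ is forward invariant, and we call its states *admissible*. We replace $[V_A]_+$ by $V_A$, which changes nothing on this set.

We call a network:

- *reciprocal* if $W^-=w^-\Gamma$ and $W^+=w^+\Gamma^{\mathsf T}$, where $w^\pm>0$, $\Gamma\ge0$, and the BC–AC graph of $\Gamma$ is connected;
- *homogeneous* if it is reciprocal and $a=1/\tau_B$, $b=1/\tau_A$ are scalars;
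- *of full rank* if $W^-$ and $W^+$ are square and invertible.

**All networks below are homogeneous or of full rank.** Put $n=\operatorname{rank}W^-$ and $X=\operatorname{ran}W^-\times\operatorname{ran}W^+$, so that $\dim X=2n$.

The nearest-neighbour lattice of Kartsaki et al. splits by parity into two homogeneous networks that do not interact. Our results apply to each.

#### 2.1.2 Visual input

The drive is the convolution of the stimulus with a separable kernel. The spatial part is a difference of Gaussians centred on each BC. The temporal part is $A_0t^2e^{-t/\tau_{RF}}/(2\tau_{RF}^3)$ for $t\ge0$, so we omit the fitted offset $b_0$. Stimuli are signed contrasts of unrestricted amplitude.

Every drive with bounded derivatives up to order three comes from a bounded stimulus. Indeed, distinct translates of the spatial kernel are linearly independent, and $A_0^{-1}(1+\tau_{RF}\,d/dt)^3$ inverts the temporal kernel.

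A *background* is a smooth vector function $h$, compactly supported in $(0,T)$ and extended $T$-periodically. It defines a periodic stimulus and a *reference response* as follows. Set $V_B^0=\theta_B+h$. The second line of (1) has a unique periodic solution $V_A^0$, which is nonnegative. The first line then determines a periodic drive with the required regularity.

The deviation $z=(x,y)=(V_B-V_B^0,V_A-V_A^0)$ of any other response to this stimulus satisfies

$$
\dot z=\mathcal L_0z+\sum_i\xi_i\,R(h_i(t),x_i),\qquad R(h,x)=[h+x]_+-[h]_+ ,\tag{2}
$$

where $\mathcal L_0(x,y)=(-ax-W^-y,\,-by)$ and $\xi_i=(0,W^+e_i)$.

The space $X$ is invariant. Components orthogonal to it decay at the rates $a,b$ whatever the stimulus, so we work on $X$. We regard each $x_i$ as a nonzero linear form on $X$, and note that $x_i(\xi_j)=0$. The time-$T$ map of (2) is denoted by $\Phi^h$.

#### 2.1.3 Parameters reduction

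Let $\rho=-\operatorname{tr}(\mathcal L_0|_X)/(2n)$ be the mean leak rate. For a homogeneous network we use

$$
\rho=\frac{a+b}{2},\quad \delta=\frac{|a-b|}{2},\quad \sigma^2=w^+w^-\|\Gamma\|^2,\quad r=\frac{\tau_A}{\tau_B},\quad s=\frac{w^-}{w^+}.
$$

The lowest skeleton line $s=s_c(r)$ is given by $\sigma=\delta$. Our hypothesis for homogeneous networks is

$$
\sigma^2\ge13\,\delta^2\quad(\text{that is, } s\ge13\,s_c(r)),\qquad\text{or}\qquad \tfrac16\le r\le6. \tag{H}
$$

### 2.2 Switching the transport operator

For $D=\operatorname{diag}(d_i)$ with $0\le d_i\le1$, put $\mathcal L_Dz=\mathcal L_0z+\sum_id_ix_i\xi_i$. We have

$$
R(h,x)-R(h,\tilde x)=(x-\tilde x)\int_0^1\mathbf 1\{\tilde x+u(x-\tilde x)+h>0\}\,du.\tag{3}
$$

Hence the difference of two responses to one stimulus solves $\dot z=\mathcal L_{D(t)}z$ for some measurable $D(t)$.

Let $\mathcal M(T)$ be the set of time-$T$ solution operators of this equation on $X$, with $D(t)$ piecewise constant. We call them *propagators*. Measurable $D(t)$ give limits of propagators. By submultiplicativity, the limits

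$$
\Lambda_k=\lim_{T\to\infty}\frac1T\log\sup_{M\in\mathcal M(T)}\|\wedge^kM\|
$$

exist. Here $\|\wedge^kM\|$ is the product of the $k$ largest singular values, so $\Lambda_k/k$ is nonincreasing in $k$.

The network is *steerable* if every line through $0$ in $X$ can be mapped to every other by a propagator. It is *symplectic* if all the operators $\mathcal L_D+\rho$ are Hamiltonian for one nondegenerate skew form $\omega$ on $X$.

### 2.3 Programmable dimensions

All maps below fix $0$. We write $\Phi_j\to\Psi$ if the Lipschitz constant of $\Phi_j-\Psi$ tends to zero on every ball. Thus values and derivatives both converge. Let $\mathcal P$ be the set of $C^1$ maps that are limits of maps $\Phi^h$, with arbitrary periods.

The network is *$k$-programmable* if there is a linear projection $\pi$ of $X$ onto a $k$-dimensional subspace $E$ such that

$$
\varphi\circ\pi\in\mathcal P\quad\text{for every smooth diffeomorphism }\varphi\text{ of }E\text{ fixing }0.
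$$

In words, each period of a suitable stimulus erases the directions in $\ker\pi$ and applies $\varphi$ on $E$, to any prescribed accuracy. Let $k^*$ be the largest such $k$, or $0$ if there is none.

## 3 Results

### 3.1 A background can impose any receptive field

Fix a smooth pulse $\chi\ge0$, $\chi\not\equiv0$, supported in $(0,t_0)$, where $t_0$ is small in terms of the network. A *probe* is an image flashed on top of a background of period $T>t_0$, so as to add $\chi(t)I$ to the drive. The vector $I$ is the image after spatial filtering. It ranges over the unit ball $\mathbb B$ of $\operatorname{ran}\Gamma$.

Start the network on the reference response. Let $\mathcal R^h(I)$ be the change of $V_G(T)$ caused by the probe. This is the nonlinear spatial RF in the background $h$.

**Theorem 1.** *Let the network be homogeneous and satisfy (H), and let $\alpha\ne0$.*

*(a) If $\Lambda_1>0$, then for every continuous $f:\mathbb B\to\mathbb R$ with $f(0)=0$ and every $\varepsilon>0$, some background satisfies $\sup_{\mathbb B}|\mathcal R^h-f|<\varepsilon$.*

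*(b) If $\Lambda_1\le0$, all the functions $\mathcal R^h$ share one Lipschitz constant, so the conclusion of (a) fails.*

Suppose that $\Gamma$ is invertible and $\Lambda_1>0$. An RGC wired to a single BC can then be given any linear RF, including one located at the other end of the network. It can equally be made to compute a product of distant image components.

### 3.2 Volume growth fixes the number of programmable dimensions

**Theorem 2.**

*(a) If a network is $k$-programmable, then $\Lambda_k>0$. If it is also symplectic, then $k\le n$.*

*(b) For a steerable network these conditions are sufficient. Thus, with $\max\emptyset=0$,*

$$
k^*=\begin{cases}\max\{k\le n:\ \Lambda_k>0\}&\text{if it is symplectic},\\ \max\{k\le 2n:\ \Lambda_k>0\}&\text{otherwise}.\end{cases}\tag{4}
$$

*(c) Every homogeneous network is symplectic, and it is steerable if $\sigma^2\ge13\delta^2$. Under (H), the first line of (4) holds. For $k\le k^*$, the space $E$ can then be any $k$-dimensional subspace of $\operatorname{ran}\Gamma\times\{0\}$.*

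Any given bounded subset of $E$ consists of admissible states once the approximation is good enough (Section 5.5). The programmed dynamics is therefore a dynamics of (1).

For $k=1$ the proof produces every smooth map of the line fixing $0$, invertible or not. Attracting cycles persist under perturbations with small Lipschitz constant. So in a steerable network with $\Lambda_1>0$, a single periodic stimulus can have any finite number of attracting responses, whose periods are prescribed multiples of its own.

### 3.3 The rectified RFs map

Fix $\Gamma,w^+,\tau_B$ in a homogeneous network. Each $\Lambda_k$ is nondecreasing in $s$. The lines

$$
s_k(r)=\inf\{s:\Lambda_k>0\},\qquad s_1\le\dots\le s_n,
$$

form a second skeleton. In the region (H), the network becomes $k$-programmable on crossing $s_k$. The following bounds locate these lines.

**Proposition 3.** *Let the network be homogeneous.*

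*(a) If $\sigma^2<4\rho(\rho+\sqrt{ab})$, then $\Lambda_1<0$, and any two responses to the same stimulus approach each other exponentially.*

*(b) If $\sigma\ge\sqrt{18}\,\rho$, then $\Lambda_k>\sigma/\sqrt{18}-k\rho$ for $1\le k\le 2n-1$. In particular $\Lambda_1>0$, and (H) holds.*

*(c) Suppose that $m$ BCs pairwise share no AC, and that each has $w^+w^-\sum_j\Gamma_{ij}^2\ge\nu^2$, where $\nu\ge\sqrt{18}\,\rho$. Then $\Lambda_k>\min(k,m)\,\nu/\sqrt{18}-k\rho$ for $1\le k\le n$.*

Part (a) is the known contraction condition for damped motion in a convex potential (Monmarché, 2023, Proposition 4). On a lattice, $m$ can be taken proportional to $n$. Part (c) then gives $k^*=n$ at a coupling independent of the size of the retina.

Consider the 60-cell chain of Kartsaki et al., with their reference values $w^+=8.5$ Hz and $\tau_B=30$ ms. Each parity component has $n=30$, $\|\Gamma\|=2\cos(\pi/61)$, $m=15$ and $\nu^2=2w^+w^-$. We obtain:

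| Region of the RFs map | Behaviour of each component |
|---|---|
| $s<3.85\,(1+1/r)(1+r^{-1/2})^2$ | The initial state is forgotten under every stimulus |
| $s\ge17.4\,(1+1/r)^2$ | Every RF can be imposed, and $k^*\ge1$ |
| $s\ge139\,(1+1/r)^2$ | All 30 BC voltages are programmable |

The fitted values reported in that paper reach $s=200$ and $r=30$, although its authors stress that these are effective parameters.

### 3.4 Heterogeneity can remove the ceiling

**Theorem 4.**

*(a) Let a network of full rank be steerable. Every sufficiently small perturbation of its weights and time constants is steerable, and keeps each inequality $\Lambda_k>0$ that held before.*

*(b) Let a network be reciprocal and of full rank. Suppose that the $\tau_{B_i}$ are all equal and the $\tau_{A_j}$ are not, or that the $\tau_{B_i}$ take at least three values. Then it is not symplectic.*

*(c) Fix $\Gamma$ and time constants as in (b). For all sufficiently large $w^+w^-$, the network is steerable and $k^*=2n-1$.*

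The value $2n-1$ is the largest possible, since $\Lambda_{2n}=-2n\rho<0$.

The effect is discontinuous. Take a homogeneous network of full rank with $n\ge2$ and $\sigma\ge\sqrt{18}\,(2n-1)\rho$. It has $k^*=n$. Every sufficiently small perturbation of the $\tau_{A_j}$ that makes them unequal has $k^*=2n-1$.

## 4 Discussion

Rectification turns an additive input into a modulation of the feedback loop. This modulation can amplify by parametric resonance, and it can move information between modes. The bend of the rectifier then supplies the nonlinear operations. Under the hypotheses of Theorem 1(a), an RF is therefore a property of the circuit and the background together.

**Stimuli.** Our backgrounds may be long, fast and of high contrast. When $\theta_B=\zeta_A=0$, backgrounds, probes and responses can be scaled down together. We make no claim about white noise, natural scenes or sensitivity to noise.

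**Period doubling.** The simplest signature of $\Lambda_1>0$ in a steerable network is a subharmonic response to some periodic stimulus. Crevier and Meister (1998) observed period doubling under retinal flicker. We do not claim that their observations have this mechanism.

**What is not covered.** Theorem 1 and the sufficiency in Theorem 2 remain open for homogeneous networks that satisfy neither (H) nor the condition of Proposition 3(a). The lines $s_k$ are characterised and bounded, but not computed in closed form. Positive AC thresholds and gain control are not treated.

# Supplementary

## 5 Proofs

### 5.1 Homogeneous networks as coupled oscillators

Let the columns of $O$ be an orthonormal basis of $\operatorname{ran}\Gamma^{\mathsf T}$ made of eigenvectors of $\Gamma^{\mathsf T}\Gamma$. Put $C=\sqrt{w^+w^-}\,\Gamma O$, with rows $c_i$. These rows span $\mathbb R^n$.

The matrix $CC^{\mathsf T}=w^+w^-\Gamma\Gamma^{\mathsf T}$ is nonnegative and irreducible. By the Perron–Frobenius theorem we can arrange that

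$$
C^{\mathsf T}C=\operatorname{diag}(\sigma_j^2),\qquad \sigma=\sigma_1>\sigma_2\ge\dots\ge\sigma_n>0,\qquad c_i\cdot e_1>0\ \text{ for all } i .
$$

In the coordinates $x=Cq$, $y=-\sqrt{w^+/w^-}\,Op$ on $X$, the equation $\dot z=\mathcal L_Dz$ reads

$$
\dot q=-aq+p,\qquad \dot p=-bp-C^{\mathsf T}DC\,q.\tag{5}
$$

Thus $\mathcal L_D+\rho$ is Hamiltonian for $\omega=\sum dq_j\wedge dp_j$, and the network is symplectic. Increasing $s$ enlarges the set of matrices $C^{\mathsf T}DC$, so $\Lambda_k$ is nondecreasing in $s$.

Multiplying solutions by $e^{\rho t}$ gives the *normalised* system

$$
\ddot q=(\delta^2-C^{\mathsf T}D(t)C)\,q.\tag{6}
$$

**Lemma 5.** *Consider $\ddot u=(\delta^2-d(t)\sigma^2)u$ with $\sigma>0$. In each case below there are $T>0$ and a piecewise constant $d:[0,T]\to[0,1]$ whose solution operator has spectral radius greater than $e^{\mu T}$:*

*(i) $\mu=\sigma/\sqrt{18}\ge\delta$;*

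*(ii) $\mu=\delta$ and $\sigma^2\ge13\delta^2$.*

*Proof.* Take $d=0$ for a time $t$. Then take $d\sigma^2=\Omega^2+\delta^2$ for a time $\pi/(2\Omega)$. The solution operator has determinant 1 and

$$
|\mathrm{trace}|=\frac{\Omega^2-\delta^2}{\Omega}\cdot\frac{\sinh\delta t}{\delta},
$$

where the last factor is $t$ if $\delta=0$. It suffices to make this larger than $2\cosh\mu T$, with $T=t+\pi/(2\Omega)$.

For (i), rescale time so that $\mu=1$ and $\delta\le1$. Take $t=1$ and $\Omega^2=18-\delta^2$. Then

$$
|\mathrm{trace}|\ge\sqrt{18}\,(1-\delta^2/9)(1+\delta^2/6)\ge\sqrt{18}>4.24>2\cosh\Big(1+\frac{\pi}{2\sqrt{17}}\Big)\ge2\cosh T.
$$

For (ii) with $\delta>0$, take $\Omega=\sqrt{12}\,\delta$. As $t\to\infty$,

$$
\frac{|\mathrm{trace}|}{2\cosh\delta T}\longrightarrow\frac{11}{2\sqrt{12}}\,e^{-\pi/(2\sqrt{12})}>1.008.
$$

The case $\delta=0$ follows from (i). ∎

**Proof of Proposition 3.** (a) Put $B=C^{\mathsf T}DC$, so that $0\preceq B\preceq\sigma^2$. Along (5), let $v=\dot q+\rho q$ and $U=|v|^2+c^2|q|^2$, with $c>0$. Then

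$$
\dot U=-2\rho U+2v\cdot(\delta^2+c^2-B)q\le\big(-2\rho+c^{-1}\|\delta^2+c^2-B\|\big)U.
$$

The roots of $\delta^2+c^2=2\rho c$ are $\rho\pm\sqrt{ab}$. For $c$ slightly below the larger root, both $\delta^2+c^2$ and $\sigma^2-\delta^2-c^2$ are less than $2\rho c$. So $U$ decays exponentially, uniformly in $D(t)$, and $\Lambda_1<0$. The claim on responses follows from (3), since components orthogonal to $X$ only add an exponentially decaying forcing.

(b) Take $D=d(t)\,\mathrm{Id}$ and apply Lemma 5(i) to the first mode of (6), noting that $\rho>\delta$. The eigenvalues of a symplectic matrix come in reciprocal pairs. Hence, for $1\le k\le2n-1$, the product of the $k$ largest moduli is at least the largest modulus. Repeating the control periodically gives the bound.

(c) The $m$ rows $c_i$ are orthogonal. Take $d_i=d(t)\nu^2/|c_i|^2$ for these cells and $d_i=0$ for the others. Then (6) contains $m$ decoupled copies of the equation of Lemma 5(i), with $\nu$ in place of $\sigma$. The $n$ largest eigenvalue moduli of a symplectic matrix are all at least 1, and the bound follows. ∎

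Suppose that $1/6\le r\le6$. Then $\sqrt{ab}/\rho=2\sqrt r/(1+r)>9/13$. Since $\delta^2=\rho^2-ab$, this gives $13\delta^2<4\rho(\rho+\sqrt{ab})$. Therefore

$$
\text{under (H), either }\sigma^2\ge13\delta^2\text{ or }\Lambda_1<0.\tag{7}
$$

### 5.2 Steering through the Perron mode

**Lemma 6.** *A homogeneous network with $\sigma^2\ge13\delta^2$ is steerable.*

*Proof.* We use the normalised system. Let $\Pi$ be the $(q_1,p_1)$-plane.

*Step 1: a propagator dominated by $\Pi$.* Take $d(t)$ from Lemma 5(ii). Let $\varrho(m)$ be the spectral radius of the solution operator of $\ddot u=(\delta^2-m\,d(t))u$. It is continuous in $m$, and $\varrho(0)=e^{\delta T}<\varrho(\sigma^2)$. Let $m_0>0$ be its smallest maximiser on $[0,\sigma^2]$.

Under $D=(m_0/\sigma^2)\,d(t)\,\mathrm{Id}$, mode $j$ has parameter $m_0\sigma_j^2/\sigma^2$, which is less than $m_0$ for $j\ge2$. So the resulting symplectic matrix $P$ has a simple, strictly dominant real eigenvalue, with an eigenvector $z_+\in\Pi$. Let $z_-\in\Pi$ be an eigenvector for the reciprocal eigenvalue. In projective space,

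$$
[P^jz]\to[z_+]\ \text{ if }\omega(z_-,z)\ne0,\qquad [P^{-j}z]\to[z_-]\ \text{ if }\omega(z_+,z)\ne0.
$$

*Step 2: local control near $\Pi$.* Take a constant $D=d\,\mathrm{Id}$ with $\delta^2/\sigma^2<d<1$. The motion in $\Pi$ is periodic and passes through every line of $\Pi$.

Follow a nonzero $z\in\Pi$ for one period, and write $q(t)=u(t)e_1$. A variation $\eta_i(t)$ of $d_i$ adds to the linearisation of (6) the force

$$
-u(t)\sum_i\eta_i(t)\,(c_i\cdot e_1)\,c_i .
$$

Since $c_i\cdot e_1>0$ and the $c_i$ span $\mathbb R^n$, this force is arbitrary on an interval where $u\ne0$. So the endpoint map has a surjective derivative, already on a finite-dimensional space of piecewise constant variations. By the implicit function theorem, $z$ can be steered to every nearby point, and every nearby point can be steered to $z$.

*Step 3: conclusion.* Let $z,z'\neq0$. The points that can be steered to $z_-$ contain an open set. Hence there are $z_1$ and a normalised propagator $g$ with $gz_1=z_-$ and $\omega(z_1,z)\ne0$. Then $\omega(z_-,gz)\neq0$, so $[P^jgz]\to[z_+]$. By Step 2, $[z]$ can be steered to $[z_+]$, and then to $[z_-]$.

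Likewise, some normalised propagator $g'$ has $\omega(g'z_+,z')\ne0$. Then $[P^{-j}g'^{-1}z']\to[z_-]$. By Step 2 these lines are eventually reachable from $[z_-]$, and therefore so is $[z']$. ∎

### 5.3 Propagators of a steerable network

We use three published results.

1. An irreducible Lie subalgebra of $\mathfrak{sl}(m,\mathbb C)$ that contains a matrix of rank one is $\mathfrak{sl}(m,\mathbb C)$ or the symplectic algebra of a nondegenerate skew form (Cartan; see Guillemin, Quillen and Sternberg, 1967).
2. Consider a right-invariant control system on a connected Lie group. Suppose that its vector fields generate the Lie algebra, and that their differences generate it as an ideal. Then the set reachable in exactly time $T$ has nonempty interior for each $T>0$ (Sussmann and Jurdjevic, 1972).
3. Let $G$ be a connected noncompact simple Lie group with finite centre. A subsemigroup with nonempty interior that is transitive on a flag manifold of $G$ of positive dimension equals $G$ (San Martin, 1993; San Martin and Tonelli, 1995). Projective space is such a manifold for $SL(2n,\mathbb R)$ and $Sp(2n,\mathbb R)$.

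Put $G=Sp(X,\omega)$ if the network is symplectic, and $G=SL(X)$ otherwise. In the second case $n\ge2$. Let $\Sigma(T)=e^{\rho T}\mathcal M(T)\subset G$.

**Lemma 7.** *In a steerable network, each compact subset of $G$ lies in $\Sigma(T)$ for all sufficiently large $T$.*

For oscillator networks with a positive definite Hamiltonian, symplectic controllability follows from recurrence (Genoni et al., 2012). Here some modes may be overdamped for every $D$.

*Proof.* Let $\mathfrak g$ be the Lie algebra generated by the traceless operators $\mathcal L_D+\rho$. It is irreducible, by steerability, and it contains the rank-one operator $z\mapsto x_1\xi_1$. Its commutant is a division algebra that preserves the line $\mathbb R\xi_1$, so it equals $\mathbb R$. Hence the complexification of $\mathfrak g$ is irreducible.

Apply result 1. In its symplectic case, the real or imaginary part of the form is a nonzero real invariant skew form, which is nondegenerate by irreducibility. Comparing dimensions shows that $\mathfrak g$ is the Lie algebra of $G$ in both cases.

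As $\mathfrak g$ is simple, result 2 shows that $\Sigma(1)$ has an interior point $g$. By result 3, $\bigcup_T\Sigma(T)=G$. Composing with $g^{-1}$, we find $T_1$ such that $\Sigma(T_1)$ contains an open neighbourhood $\mathcal U$ of the identity. The sets $\mathcal U^j$ increase to $G$, and

$$
\Sigma(jT_1+t)\supset e^{t(\mathcal L_0+\rho)}\,\mathcal U^j\qquad(0\le t\le T_1).
$$

For large $j$, the right side contains a given compact set for all such $t$. ∎

Fix any linear coordinates on $X$, taking Darboux coordinates $(q,p)$ in the symplectic case, and use their Euclidean norm. Let $\pi$ be the projection onto the first $k$ coordinates.

**Lemma 8.** *In a steerable network the following are equivalent:*

*(i) $\Lambda_k>0$;*

*(ii) $\|\wedge^kM\|$ is unbounded over all propagators;*

*(iii) some positive diagonal propagator has $\|\wedge^kM\|>1$.*

*Suppose that they hold, with $k\le n$ in the symplectic case. Then for every $\lambda>0$, the map $\lambda\pi$ is a limit of positive diagonal propagators whose first $k$ entries equal $\lambda$.*

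The proof equalises growth rates by permuting directions. This idea comes from $C^1$-generic dynamics (Bonatti, Díaz and Pujals, 2003; Bochi and Viana, 2005).

*Proof.* The implications (i)⇒(ii) and (iii)⇒(i) are immediate. Let $K$ be the orthogonal matrices in $G$, and choose $T_0$ with $K\subset\Sigma(T_0)$.

Assume (ii), and take $M\in\mathcal M(T)$ with $\|\wedge^kM\|>e^{2k\rho T_0}$. The Cartan decomposition gives $e^{\rho T}M=k_1\Delta k_2$, with $k_1,k_2\in K$ and $\Delta\in G$ positive diagonal. For each diagonal $K$-conjugate $\Delta'$ of $\Delta$, the matrix

$$
M'=e^{-\rho(T+2T_0)}\Delta'
$$

is therefore a propagator, and $\|\wedge^kM'\|>1$. This proves (iii).

For the last claim, arrange that the first $k$ entries of $M'$ are the largest.

- If $G=SL(X)$, multiply together the conjugates of $M'$ by all permutations that preserve $\{1,\dots,k\}$. The product is scalar on each of the two blocks. The first scalar exceeds 1. The second is less than 1, because every propagator has determinant less than 1.
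- If $G=Sp(X,\omega)$, use all permutations of the first $k$ pairs $(q_j,p_j)$, each with and without the exchange of $q_j$ and $p_j$ for all $j>k$. The product is a scalar greater than 1 on $q_1,\dots,q_k$. Its other entries are at most $e^{-\rho T'}$, where $T'$ is its duration.

In both cases we obtain a positive diagonal propagator $M_1$ whose first $k$ entries equal some $\gamma>1$ and whose other entries are less than 1. By Lemma 7, $e^{-\rho t}\mathrm{Id}$ is a propagator for all large $t$. So $\lambda\gamma^{-j}M_1^j$ is a propagator for large $j$, and it tends to $\lambda\pi$. ∎

### 5.4 Fast backgrounds and nonlinear shears

The set $\mathcal P$ is closed under limits. It is closed under composition, because backgrounds can be concatenated and the limit maps are $C^1$. It is also closed under $\Psi\mapsto\lambda\Psi(\cdot/\lambda)$ for $\lambda>0$, because

$$
\Phi^{\lambda h}(z)=\lambda\Phi^h(z/\lambda).\tag{8}
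$$

Let $\mathcal C$ be the set of smooth convex $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $0\le f'\le1$. The next lemma is the classical averaging by a fast dither, in the topology that we need.

**Lemma 9.** *If $f_i\in\mathcal C$, the time-$T$ map $\Psi$ of $\dot z=\mathcal L_0z+\sum_i\xi_if_i(x_i)$ belongs to $\mathcal P$. In particular, every propagator does.*

*Proof.* Fix a ball of initial states. Since $|R(h,x)|\le|x|$, all trajectories from this ball satisfy $|x_i|\le A$ on $[0,T]$, with $A$ independent of $h$.

On $[-A-1,A+1]$, the function $f_i'$ agrees with a distribution function. So there is a bounded 1-periodic $H_i$ with

$$
\operatorname{Leb}\{t\in[0,1]:x+H_i(t)>0\}=f_i'(x)\qquad(|x|\le A+1).
$$

Choose backgrounds with $\|h_i^j-H_i(j\,\cdot)\|_{L^1(0,T)}\to0$. Suppose that $x^j\to x$ uniformly on $[0,T]$, with $x$ continuous and $|x|\le A$. Then

$$
\mathbf 1\{x^j+h_i^j>0\}\rightharpoonup f_i'(x)\quad\text{weak-}*\text{ in }L^\infty.\tag{9}
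$$

Indeed, choose step functions slightly above and slightly below $x$. Outside sets of vanishing measure, the left side lies between the indicators built from these step functions and $H_i(jt)$. Their weak limits are $f_i'$ of the step functions, and $f_i'$ is continuous.

Now take two sequences of initial states $z^j\ne\tilde z^j$ in the ball, with the same limit $z$. Their trajectories are equi-Lipschitz. By Gronwall's inequality they have a common uniform limit along a subsequence. Formulas (3), with $\tilde x=0$, and (9) show that this limit solves the averaged equation.

By (3) and (9) again, the difference of the two trajectories solves a linear equation with coefficients $d_i^j\rightharpoonup f_i'(x_i(t))$. Solution operators are continuous under weak-$*$ convergence of bounded coefficients. Thus

$$
\Phi^{h^j}(z^j)-\Phi^{h^j}(\tilde z^j)=\big(\Psi'(z)+o(1)\big)(z^j-\tilde z^j).
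$$

If the Lipschitz constant of $\Phi^{h^j}-\Psi$ on the ball did not tend to zero, subdividing segments and extracting a subsequence would contradict this formula.

For propagators, take $f_i(x)=d_ix$ and compose. ∎

Let $\mathcal Q$ be the closure of $\{\lambda\Psi:\lambda>0,\ \Psi\in\mathcal P\}$. These are the maps that can be produced up to a change of amplitude. By (8), $\mathcal Q$ is closed under composition. In a steerable network it contains $G$ and the positive scalars, by Lemmas 7 and 9.

We shall twice use a standard fact about one-step schemes. If the steps are $\mathrm{Id}+\epsilon v+O(\epsilon^2)$ in $C^2$ on compact sets, with $v$ a smooth vector field, then the scheme converges in $C^1$ on balls to the flow of $v$. The field may depend on time.

**Lemma 10.** *Let the network be steerable, and let $F:\mathbb R\to\mathbb R$ be smooth with $F(0)=0$.*

*(a) If $G=Sp(X,\omega)$, then $\mathcal Q$ contains $z\mapsto z+F(\omega(v,z))\,v$ for every $v$. Hence it contains $(q,p)\mapsto(q,p+\nabla U(q))$ for every polynomial $U$ with $\nabla U(0)=0$.*

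*(b) Otherwise, $\mathcal Q$ contains $z\mapsto z+F(\ell(z))\,v$ for every vector $v$ and linear form $\ell$ with $\ell(v)=0$.*

Building maps from shears in this way follows Turaev (2003) and Duan and Cai (2023).

*Proof.* Let $f\in\mathcal C$, and let $\Psi_t$ be the flow of $\mathcal L_0z+\xi_1f(x_1)$. Both $\Psi_t$ and $e^{-t\mathcal L_0}$ lie in $\mathcal Q$. Since $x_1(\xi_1)=0$,

$$
\big(e^{-t\mathcal L_0/j}\circ\Psi_{t/j}\big)^j\longrightarrow\big(z\mapsto z+t f(x_1)\,\xi_1\big)\qquad(t>0).
$$

Conjugation by $-\mathrm{Id}\in G$ gives $z\mapsto z-tf(-x_1)\xi_1$. The linear shears $z\mapsto z+cx_1\xi_1$, for $c\in\mathbb R$, lie in $G$. Composing such shears adds their profiles.

If $F''$ has compact support, write $F''(x)=u_1(x)-u_2(-x)$ with $u_1,u_2\ge0$ smooth and compactly supported. For large $t$ there are $f_1,f_2\in\mathcal C$ with $tf_l''=u_l$. Then $F(x)=tf_1(x)-tf_2(-x)+cx$ for some $c$. Hence $z\mapsto z+F(x_1)\xi_1$ lies in $\mathcal Q$, and a limit removes the support condition.

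Now conjugate by $G$. In case (a), $x_1$ is a nonzero multiple of $\omega(\xi_1,\cdot)$, because $z\mapsto x_1\xi_1$ is Hamiltonian, and $G$ is transitive on nonzero vectors. In case (b), $\dim X\ge4$, and $G$ is transitive on pairs $(v,\ell)$ with $v\ne0$, $\ell\ne0$ and $\ell(v)=0$.

Finally, in case (a) we have obtained the maps $(q,p)\mapsto(q,p+F(\ell\cdot q)\,\ell)$ for $\ell\in\mathbb R^n$. Up to a constant, $U$ is a linear combination of powers $(\ell\cdot q)^m$ with $m\ge2$. ∎

### 5.5 Proof of Theorem 2

**(a)** Taking $\varphi=2\,\mathrm{Id}$ gives $2\pi\in\mathcal P$. The time-$t$ maps of (2) are bi-Lipschitz. By Fubini's theorem, for almost every initial state we have $x_i(t)+h_i(t)\ne0$ for all $i$ and almost every $t$.

At such a state, (3) and dominated convergence show that the derivative of $\Phi^h$ is the solution operator with $d_i=\mathbf 1\{x_i+h_i>0\}$. Thus $2\pi$ is a limit of propagators. One of them has $k$ eigenvalues of modulus greater than 1, and its powers show that $\Lambda_k>0$. In a symplectic network its eigenvalues come in pairs with product $e^{-2\rho T}<1$, so $k\le n$.

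**(b)** Assume that $\Lambda_k>0$, and that $k\le n$ in the symplectic case. Note that $k<2n$. Let $E$ be the range of the coordinate projection $\pi$.

By Lemmas 8 and 9, $\lambda\pi\in\mathcal P$ for all $\lambda>0$. If $\Psi=\lim\lambda_j\Psi_j$ with $\Psi_j\in\mathcal P$, then $\pi\Psi=\lim(\lambda_j\pi)\circ\Psi_j$. Hence

$$
\pi\circ\mathcal Q\subset\mathcal P.\tag{10}
$$

So the amplitude lost during a computation can always be restored on $E$.

Let $\mathcal G$ be the set of $C^1$ maps $\varphi:E\to E$ with $\varphi\circ\pi\in\mathcal P$. It is closed under composition and limits. By (10), it contains $\pi\Psi|_E$ for every $\Psi\in\mathcal Q$. In particular it contains $GL(E)$, whose elements extend to elements of $G$.

Let $F$ be a polynomial on $E$ with $F(0)=0$, and let $j\le k$. We claim that $\mathcal G$ contains

$$
u\mapsto u+F(u)\,e_j.\tag{11}
$$

- In the symplectic case, apply Lemma 10(a) with $U=\int_0^{q_j}F\,dq_j$. Starting from $E$, this sets $p_j=F(u)$. Then apply the symplectic map $q_j\mapsto q_j+p_j$, and project.
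- In the other case, write $F$ as a combination of powers of linear forms on $E$. Lemma 10(b), with $v=e_{k+1}$, sets coordinate $k+1$ equal to $F(u)$. Add it to coordinate $j$ by an element of $SL(X)$, and project.

By approximation, (11) lies in $\mathcal G$ for every smooth $F$ with $F(0)=0$.

Let $\varphi$ be a smooth diffeomorphism of $E$ fixing $0$. After composing with a linear map, we may assume that $\varphi'(0)=\mathrm{Id}$. Then $\varphi_t(u)=\varphi(tu)/t$ is a smooth isotopy from the identity to $\varphi$. It is generated by a smooth time-dependent vector field that vanishes at $0$. The Euler scheme for this field, updating one coordinate at a time, is a composition of maps (11). Hence $\varphi\in\mathcal G$.

**(c)** Section 5.1 and Lemma 6 give the first sentence. Under (H), by (7), either (b) applies or $\Lambda_1<0$. In the latter case all $\Lambda_k$ are negative, and $k^*=0$ by (a). Finally, every $k$-dimensional subspace of $\{p=0\}$ is spanned by the first $k$ axes of some Darboux coordinates. ∎

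**Admissibility.** Let $\Phi^{h^j}\to\varphi\circ\pi$, with $\varphi$ a diffeomorphism of $E$ and periods $T_j$. Almost everywhere, the Jacobian determinant of $\Phi^{h^j}$ is $e^{-2n\rho T_j}$. Since $k<2n$, it follows that $T_j\to\infty$.

The second line of (1) gives $V_{A_l}(T_j)\ge e^{-T_j/\tau_{A_l}}V_{A_l}(0)$. Apply this to the response with initial deviation $u\in E$, and use $V_A^0(T_j)=V_A^0(0)\ge0$. We obtain

$$
\liminf_j V^0_{A_l}(0)\ge-y_l(\varphi(u))\qquad(u\in E).
$$

As $\varphi$ is onto $E$, either $y_l$ vanishes on $E$ or $V^0_{A_l}(0)\to\infty$. So each bounded subset of $E$ is admissible for large $j$.

### 5.6 Proof of Theorem 1

Redefine $x$ as $V_B-V_B^0-\chi I$. Then (2) holds with $x_i+\chi(t)I_i$ as the argument of $R$. The ganglion deviation $v_G$ obeys

$$
\dot v_G=-v_G/\tau_G+\sum_i\alpha_iR(h_i,x_i+\chi I_i)-\beta\cdot y .
$$

The proof of Lemma 9 applies unchanged to the enlarged state $(z,v_G,I)$, with $\dot I=0$.

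**(a)** By (7) and Lemma 6, the network is steerable. We use the coordinates of Section 5.1, with $k=1$. Put $e=(e_1,0)$ and $I=C\iota$. We may assume that $f$ is a polynomial in $\iota$. The background has three stages, and we describe the last one first.

*Reading.* Lemma 8 gives a diagonal propagator $M$, of some duration $T'$, with first entry 1 and all other entries in $(0,1)$. With the RGC included, it acts as

$$
(z,v_G)\mapsto\big(Mz,\ \ell(z)+e^{-T'/\tau_G}v_G\big)
$$

for some linear form $\ell$. The powers of this map converge to $(z,v_G)\mapsto q_1(z)\,(e,c)$, where $c=\ell(e)/(1-e^{-T'/\tau_G})$.

If $c=0$, append a short interval with $D=\mathrm{Id}$. Starting from $(e,0)$ we have $\dot v_G=\alpha\cdot Ce_1>0$, so the final value of $v_G$ is nonzero, and we call it $c$.

In either case there is a fixed $c\ne0$ with the following property. On any bounded set of states $(z,v_G)$, some background produces a final ganglion deviation as close as we wish to $c\,q_1(z)$.

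*Loading.* Take $D=\mathrm{Id}$ on $[0,t_0]$. Mode $j$ obeys

$$
\dot q_j=-aq_j+p_j,\qquad \dot p_j=-bp_j-\sigma_j^2(q_j+\chi\iota_j).
$$

At time $t_0$ its state is $\iota_j$ times a fixed vector. This vector is nonzero for small $t_0$, since its second component is $-\sigma_j^2(1+O(t_0))\int\chi$. Hence a symplectic matrix $g$, acting mode by mode, sends the state to $(\iota,0)$.

*Computing.* Let $U=c^{-1}\int_0^{q_1}f\,dq_1$. Let $\Psi\in\mathcal Q$ consist of $g$, then $(q,p)\mapsto(q,p+\nabla U(q))$, then $(q,p)\mapsto(p,-q)$. By (10), $\pi\Psi\in\mathcal P$. It sends the loaded state to $c^{-1}f(\iota)\,e$.

Choose backgrounds for loading and computing so that the resulting states satisfy $|c\,q_1(z)-f|<\varepsilon/2$ on $\mathbb B$. These states $(z,v_G)$ form a bounded set. Then choose the reading background with error less than $\varepsilon/2$ on that set.

**(b)** The propagators are uniformly bounded. This follows from Lemma 8 if the network is steerable, and from $\Lambda_1<0$ otherwise, by (7).

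By (3), the difference of the states produced by two probes $I,\tilde I$ solves $\dot z=\mathcal L_{D(t)}z$ with a forcing of size $O(|I-\tilde I|)$ supported in $[0,t_0]$. So it is $O(|I-\tilde I|)$, uniformly in $t$ and $h$. The equation for $v_G$ is a stable filter, and the same bound holds for $\mathcal R^h(I)-\mathcal R^h(\tilde I)$. ∎

### 5.7 Proof of Theorem 4

**(a)** We use the standard argument for robustness of controllability (compare Sussmann, 1976). The set $\Sigma(1)$ has nonempty interior. It is a countable union of images of smooth maps, whose parameters are the durations and values of the control. By Sard's theorem, one of these maps has a regular point.

Composing with a fixed control, by Lemma 7, we can make any given $g\in G$ the image of a regular point. So each pair of lines is joined by a control at which the endpoint map to projective space is a submersion. By the implicit function theorem, nearby pairs are joined in all nearby networks. The set of pairs is compact, so steerability persists.

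If $\Lambda_k>0$, Lemma 8(iii) gives a control for which $\wedge^kM$ has spectral radius greater than 1. This also persists.

**(b)** Rescale $y$ and absorb $\sqrt{w^+w^-}$ into $\Gamma$, so that $W^-=\Gamma$ and $W^+=\Gamma^{\mathsf T}$. Put $y=\Gamma^{\mathsf T}\eta$, $Z=\Gamma\Gamma^{\mathsf T}$, $\hat a=a-\rho$ and $\hat b=b-\rho$. The flow of $\mathcal L_0+\rho$ is

$$
\dot x=-\hat ax-Z\eta,\qquad \dot\eta=-\Gamma^{-\mathsf T}\hat b\,\Gamma^{\mathsf T}\eta,
$$

and $\xi_i$ is the $i$th coordinate vector in $\eta$.

Suppose that the network is symplectic. Each $z\mapsto x_i\xi_i$ is Hamiltonian, so $\omega(\xi_i,\cdot)$ is a nonzero multiple of $x_i$. Thus

$$
\omega\big((x,\eta),(\tilde x,\tilde\eta)\big)=\eta^{\mathsf T}J\tilde x-\tilde\eta^{\mathsf T}Jx+x^{\mathsf T}Y\tilde x,
$$

with $J$ diagonal and invertible, and $Y$ skew.

Differentiate this expression along the flow. The terms in $(\eta,\tilde\eta)$ give $JZ=ZJ$. Since $Z$ is irreducible, $J$ is scalar, and we normalise it to the identity. The terms in $(\eta,\tilde x)$ and $(x,\tilde x)$ then give

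$$
Y=-Z^{-1}\hat a-\Gamma^{-\mathsf T}\hat b\,\Gamma^{-1},\qquad \hat aY+Y\hat a=0.\tag{12}
$$

Taking skew parts in the first identity yields $2Y=\hat aZ^{-1}-Z^{-1}\hat a$. The second identity then says that $\hat a^2$ commutes with $Z^{-1}$. So $\hat a^2$ is scalar, and the $\tau_{B_i}$ take at most two values.

If the $\tau_{B_i}$ are all equal, then $Y=0$, and (12) gives $\hat b=-\hat a$. So the $\tau_{A_j}$ are all equal. Both cases of the hypothesis are contradicted.

**(c)** Let $w=\sqrt{w^+w^-}$. After rescaling $y$ and time, the weights are $\Gamma,\Gamma^{\mathsf T}$ and the leak rates are $a/w,b/w$. As $w\to\infty$, this tends to the homogeneous system with $\rho=\delta=0$.

Lemmas 5–7 and the robustness of steerability do not use $\rho>0$. So the network is steerable for large $w$.

By Lemma 5, the limit system has a propagator $M$ with determinant 1 and an eigenvalue of modulus less than 1. Then $\wedge^{2n-1}M$ has spectral radius greater than 1. This persists for large $w$, and gives $\Lambda_{2n-1}>0$. Part (b) and Theorem 2(b) now give $k^*=2n-1$. ∎
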